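# Minimaxity of the Pitman Estimator of Ordered Normal Means with Known Variances under Every Increasing Convex Function of the Invariant Loss

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $X$ be $k$-variate normal with known covariance matrix $\Sigma$ and mean $\theta$ in a closed convex set $\Omega\ne R^k$ having interior points. The Pitman estimator $\delta_p$ is the posterior mean for the uniform prior on $\Omega$. Its invariant loss $L=(\delta_p-\theta)'\Sigma^{-1}(\delta_p-\theta)$ is known to have expectation at most $k$. We show that, at every $\theta\in\Omega$, $L$ is smaller than $\chi^2_k$ in the increasing convex order. Hence for ordered means, and whenever $\Omega$ contains arbitrarily large balls, this one estimator is minimax for all losses $h(L)$ with $h$ nondecreasing and convex.

Among nondecreasing $h$ of at most exponential growth, convexity on $(0,\infty)$ is also necessary if minimaxity for ordered means is to hold for every $k$ and every rescaling of $L$. We further prove that $P(L>c)<P(\chi_k^2>c)$ for all $c\ge\kappa k$, where $\kappa$ is an absolute constant. The order $k$ of this threshold cannot be reduced.

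*Key Words* : Minimax, Order restriction, Increasing convex order, Stein's identity, Confidence ellipsoid.

## Introduction

Blumenthal and Cohen [2] studied the Pitman estimator of two ordered location parameters. Its minimaxity for $k$ ordered normal means is due to Kumar and Sharma, who treated equal variances in [11] and known unequal variances, under the invariant quadratic loss $L$, in [12]. Hartigan [8] showed that under quadratic loss the uniform prior on any closed convex set with interior points gives an estimator at least as good as $X$. Tsukuma and Kubokawa [16] studied minimaxity and admissibility for polyhedral cones, and Fourdrinier et al. [7] treated predictive densities under convex restrictions.

Less is known for non-quadratic losses. Marchand and Strawderman [14] showed, for general losses, that restrictions such as an ordering leave the minimax value unchanged. Their conclusion that the Pitman estimator attains this value rests on [8] and concerns quadratic loss. Farrell [6] and Marchand and Strawderman [13] proved domination results for non-quadratic losses in one dimension, with a Bayes estimator that changes with the loss. Domination under many losses at once was studied by Hwang [9], and improved coverage by recentring at a shrinkage estimator was established by Hwang and Casella [10]. The projection of $X$ on a convex parameter space has both properties, because its loss never exceeds that of $X$. The Pitman estimator admits no such pointwise comparison in general.

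In this paper the theorems of [12] and [8], which bound the mean of the loss, are strengthened to comparisons of its distribution. The covariance matrix is known throughout.

- Theorem 2.1 shows that $\delta_p$ is at least as good as $X$ for a class of losses $h(L)$ that includes every nondecreasing convex $h$. It is minimax for these losses when $\Omega$ contains arbitrarily large balls. The earlier theorems are the case $h(w)=w$.
- Theorem 2.2 gives converses. For example, on a cone $\delta_p$ is minimax for $L^r$ exactly when $r\ge1$.
- Theorem 2.3 compares tail probabilities beyond a constant multiple of $k$, and so covers zero-one losses with a large threshold.

The starting point, the inequality $b\ge0$ in (2.8), is Hartigan's. Its equality case for ordered means appears in [11] and [12]. We combine it with the Brascamp–Lieb inequality [3] to show that the loss satisfies a one-sided form of the Stein equation of the chi-square distribution. For that equation see Diaconis and Zabell [4], and for the use of Stein equations in tail comparisons see Eden and Viens [5].

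## 2. *Results*

Let $X\sim N_k(\theta,\Sigma)$, with $\Sigma$ known and positive definite. Let $\theta\in\Omega$, where $\Omega\neq R^k$ is closed and convex with nonempty interior. We consider losses $h(L)$, where $h:[0,\infty)\to[0,\infty)$ is nondecreasing and

$$L(\theta,a)=(a-\theta)'\Sigma^{-1}(a-\theta). \tag{2.1}$$

The Pitman estimator is

$$\delta_p(x)=\frac{\int_\Omega t\,e^{-L(t,x)/2}\,dt}{\int_\Omega e^{-L(t,x)/2}\,dt}. \tag{2.2}$$

It takes values in $\Omega$ and does not depend on $h$. By the *ordered model* we mean the case $k\ge2$, $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_k^2)$, $\Omega=\{\theta:\theta_1\le\dots\le\theta_k\}$. Put

$$W=L(\theta,\delta_p(X)),\qquad Y=L(\theta,X)\sim\chi^2_k .$$

For risk calculations at a fixed $\theta\in\Omega$ we apply the map $x\mapsto\Sigma^{-1/2}(x-\theta)$ to both $X$ and $\Omega$. This leaves $W$ and $Y$ unchanged, so we may assume that $\Sigma=I$ and $\theta=0\in\Omega$. Write $\delta$ for $\delta_p$, and $\varphi,\Phi$ for the standard normal density and distribution function. Let $\varphi_k$ be the $N_k(0,I)$ density, and define

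$$D(x)=\int_\Omega\varphi_k(t-x)\,dt,\qquad \gamma(x)=\delta(x)-x=\nabla\log D(x). \tag{2.3}$$

The symbols $E_x,P_x$ refer to a vector $T$ with the posterior density $\varphi_k(t-x)/D(x)$ on $\Omega$, while $E,P$ refer to $X$. The Jacobian matrix of $\delta$ is the positive definite matrix $V(x)=\mathrm{Cov}_x(T)$. Define the following functions of $x$:

$$A=I-V,\qquad W=|\delta|^2,\qquad q=\delta'A\delta,\qquad b=\operatorname{tr}A-\delta\cdot\gamma. \tag{2.4}$$

Since $\delta$ is injective, $\nabla W=2V\delta$ vanishes at no more than one point. So the distribution of $W$ has no atoms.

The Brascamp–Lieb inequality [3], for a $N_k(x,I)$ distribution conditioned on a convex set, gives

$$\mathrm{Var}_x\,u(T)\le E_x|\nabla u(T)|^2 \tag{2.5}$$

for every polynomial $u$. Taking $u$ linear, we get

$$0\le A\le I,\qquad 0\le q\le W. \tag{2.6}$$

In particular, $\delta$ is Lipschitz and $\log D$ is concave.

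Let $n(t)$ be the outer unit normal, defined almost everywhere on $\partial\Omega$. Let $\nu_x$ have density $\varphi_k(t-x)/D(x)$ with respect to surface measure on $\partial\Omega$, and let $S(x)$ be its total mass. For a Lipschitz vector field $\Psi$ the divergence theorem gives

$$E_x[\operatorname{div}\Psi(T)-\Psi(T)\cdot(T-x)]=\int_{\partial\Omega}\Psi\cdot n\,d\nu_x. \tag{2.7}$$

Let $d$ be the distance from $0$ to $\partial\Omega$. By convexity, $t\cdot n(t)\ge d$ on $\partial\Omega$, and there is a unit vector $v$ with $\Omega\subset\{t:v\cdot t\le d\}$. Taking $\Psi(t)=t$, and then $\Psi$ constant, and recalling that $\delta\in\Omega$, we obtain

$$b=\int_{\partial\Omega} t\cdot n\,d\nu_x\ge d\,S\ge0,\qquad v\cdot x-d\le|\gamma|\le S. \tag{2.8}$$

If $\Omega$ is a cone with vertex $0$, then $t\cdot n=0$ and $b\equiv0$. In all cases

$$W-|x|^2=2\operatorname{tr}A-2b-|\gamma|^2\le2\operatorname{tr}A\le2k. \tag{2.9}$$

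For a function $g$ on $[0,\infty)$ write $\mathcal Tg(w)=2wg'(w)+(k-w)g(w)$.

**Lemma 2.1 :** *Let $g$ be continuous and piecewise continuously differentiable, with $|g(w)|+|g'(w)|=O(e^{sw/2})$ for some $s<1$. Then*

$$E\,\mathcal Tg(W)=E[b\,g(W)+2q\,g'(W)]. \tag{2.10}$$

*Proof.* By (2.4), $x\cdot\delta-\operatorname{div}\delta=W-k+b$. Apply Stein's identity [15], $E[X\cdot\Psi(X)]=E\operatorname{div}\Psi(X)$, to $\Psi=u\delta$. This gives

$$E[\delta\cdot\nabla u]=E[(W-k+b)u] \tag{2.11}$$

whenever $u$ is locally Lipschitz and $|u|+|\nabla u|=O(e^{s'|x|^2/2})$ for some $s'<1$. By (2.9) we may take $u=g(W)$. Since $\delta\cdot\nabla W=2W-2q$, (2.10) follows. ∎

The next lemma bounds the terms on the right of (2.10) from below. For $0\le s<1$ define

$$\langle u\rangle_s=(1-s)^{k/2}E[u(X)e^{sW/2}],\qquad \Lambda(s)=\langle1\rangle_s,\qquad J(s)=\langle b+sq\rangle_s .$$

Taking $g(w)=e^{sw/2}$ in (2.10) gives

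$$J(s)=k\Lambda(s)-(1-s)\langle W\rangle_s=-2(1-s)\Lambda'(s). \tag{2.12}$$

As $J\ge0$, the function $\Lambda$ is nonincreasing, and

$$\Lambda(s)\le\Lambda(0)=1,\qquad J(s)\le k,\qquad \langle q\rangle_s\le\langle W\rangle_s\le\frac k{1-s}. \tag{2.13}$$

**Lemma 2.2 :** *For $0\le s<1$,*

$$\langle\operatorname{tr}A+|\gamma|^2\rangle_s\le10k\langle b\rangle_s+21\Big(\frac{k\langle q\rangle_s}{1-s}\Big)^{1/2}. \tag{2.14}$$

*Proof.* We omit the subscript $s$. The field $e^{sW/2}\gamma$ has divergence $e^{sW/2}(s\gamma\cdot V\delta-\operatorname{tr}A)$. Stein's identity and the relation $|\gamma|^2=\delta\cdot\gamma-x\cdot\gamma$ therefore give

$$\langle|\gamma|^2\rangle=\langle\operatorname{tr}A+(1-s)\delta\cdot\gamma+s\gamma\cdot A\delta\rangle .$$

Here $\delta\cdot\gamma\le\operatorname{tr}A$ and $2\gamma\cdot A\delta\le|\gamma|^2+q$. Hence

$$\langle|\gamma|^2\rangle\le4\langle\operatorname{tr}A\rangle+\langle q\rangle. \tag{2.15}$$

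Using $|x|^2\le2W+2|\gamma|^2$ and (2.13), we deduce that

$$\langle4k+|x|^2\rangle\le16k/(1-s). \tag{2.16}$$

Now fix $x$. By (2.5), the bilinear form

$$Q(u_1,u_2)=E_x[\nabla u_1\cdot\nabla u_2]-\mathrm{Cov}_x(u_1,u_2)$$

is nonnegative definite on polynomials in $T$. Take $u_1(t)=\delta(x)\cdot t$ and $u_2(t)=t\cdot(t-x)$. We have $E_xu_2=k-b$ and $|\nabla u_2|^2=4u_2+|x|^2$, so

$$Q(u_1,u_1)=q,\qquad Q(u_2,u_2)\le4k+|x|^2 .$$

Differentiating $E_x[T\cdot(T-x)]=k-b(x)$ in $x$ gives $\mathrm{Cov}_x(T,u_2)=\delta-\nabla b$. Together with (2.5), this shows that $\nabla b$ grows at most linearly. It also gives

$$Q(u_1,u_2)=\delta\cdot(2\delta-x)-W+\delta\cdot\nabla b=\operatorname{tr}A-b+\delta\cdot\nabla b .$$

By the Cauchy–Schwarz inequality for $Q$,

$$\operatorname{tr}A-b+\delta\cdot\nabla b\le\{q(4k+|x|^2)\}^{1/2}. \tag{2.17}$$

Next, (2.11) with $u=be^{sW/2}$ yields

$$\langle\delta\cdot\nabla b\rangle=\langle b\{(1-s)W+sq+b-k\}\rangle\ge-k\langle b\rangle .$$

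Averaging (2.17) and using (2.16), we find

$$\langle\operatorname{tr}A\rangle\le(k+1)\langle b\rangle+4\{k\langle q\rangle/(1-s)\}^{1/2}.$$

Finally, $\langle q\rangle\le\{k\langle q\rangle/(1-s)\}^{1/2}$ by (2.13). These two bounds and (2.15) give (2.14). ∎

Let $f$ and $F$ be the density and distribution function of $\chi^2_k$, and let $\bar F=1-F$. Define

$$G(w)=\frac{F(w)}{2wf(w)}=\frac12\int_0^1(1-s)^{k/2-1}e^{sw/2}\,ds, \tag{2.18}$$

$$H(w)=\frac{\bar F(w)}{2wf(w)}=\frac12\int_0^\infty(1+s)^{k/2-1}e^{-sw/2}\,ds. \tag{2.19}$$

The integrals show that $G'>0$ and $H'<0$. Since $(2wf(w))'=(k-w)f(w)$, we have

$$\mathcal TG=1,\qquad \mathcal TH=-1,\qquad E[(Y-k)1_{\{Y>c\}}]=2cf(c). \tag{2.20}$$

We can now give the main result.

**Theorem 2.1 :** *Let $h\ge0$ be nondecreasing, and suppose that $\{h(w)-h(k)\}/(w-k)$ is nondecreasing in $w\ne k$. This holds, in particular, if $h$ is convex. Then*

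$$E_\theta\,h(L(\theta,\delta_p))\le E\,h(\chi^2_k)\qquad\text{for all }\theta\in\Omega. \tag{2.21}$$

*If the right side is finite and $h$ is not affine on $(0,\infty)$, the inequality is strict at every $\theta\in\Omega$. If $\Omega$ contains balls of arbitrarily large radius, as it does in the ordered model, then $\delta_p$ is minimax for the loss $h(L)$.*

*Proof.* Fix $c>0$ and put

$$g(w)=\begin{cases}2cf(c)\,G(w),&w\le c,\\ 1-2cf(c)\,H(w),&w>c.\end{cases}$$

Both expressions equal $F(c)$ at $w=c$. Thus $g$ is continuous, positive and bounded, and $g'$ is positive and bounded for $w\ne c$. By (2.20),

$$\mathcal Tg(w)=2cf(c)-(w-k)1_{\{w>c\}} .$$

Since $\gamma\ne0$ outside $\Omega$, Lemma 2.2 with $s=0$ shows that $E(b+q)>0$. The right side of (2.10) is therefore positive, and

$$E[(W-k)1_{\{W>c\}}]<2cf(c)=E[(Y-k)1_{\{Y>c\}}]. \tag{2.22}$$

Also, $g\equiv1$ in (2.10) gives $EW=k-Eb\le k$.

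The function $\{h(w)-h(k)\}/(w-k)$ is nonnegative and nondecreasing. Let $u_0\ge0$ be its limit at $0+$ and $\mu$ its Stieltjes measure on $(0,\infty)$. Except at countably many $w$,

$$h(w)=h(k)+u_0(w-k)+\int(w-k)1_{\{w>c\}}\,\mu(dc).$$

The measure $\mu$ is finite on $(0,k]$, and the integrand is nonnegative for $c>k$. We may thus take expectations under the integral, and (2.22) gives (2.21). If $h$ is not affine on $(0,\infty)$ then $\mu\ne0$, which gives the assertion on strictness.

It remains to see that the minimax value is at least $Eh(Y)$. This is a standard fact (compare [14]), and we include the argument. Take $\Sigma=I$, and suppose $\Omega$ contains the ball with centre $z$ and radius $R$. Use the prior $N_k(z,\tau^2I)$ and the loss $h_M(L)$, where $h_M=\min(h,M)$. The posterior is spherical normal, so among balls of a given radius the one centred at its mean has the largest probability [1]. Hence the Bayes risk is $Eh_M(\tau^2Y/(1+\tau^2))$. The maximum risk over $\Omega$ of any estimator is therefore at least

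$$Eh_M\big(\tau^2Y/(1+\tau^2)\big)-M\,P(\tau^2Y>R^2).$$

Let $R$, $\tau$ and $M$ tend to infinity, in this order. ∎

The next theorem shows how far convexity is needed.

**Theorem 2.2 :** (a) *Suppose $\Omega$ is a cone, and let $r>0$. Then $\delta_p$ is minimax for the loss $L^r$ if and only if $r\ge1$.*

(b) *For each $k\ge2$ fix an ordered model, with arbitrary variances. Let $h$ be nondecreasing, with $0\le h(w)\le Me^{Mw}$ for some $M$. Then $\delta_p$ is minimax for $h(\lambda L)$ for all $\lambda>0$ and all $k\ge2$ if and only if $h$ is convex on $(0,\infty)$.*

*Proof.* The sufficiency in both parts follows from Theorem 2.1. In (b) we first replace $h(0)$ by $h(0+)$, which changes neither the risk of $\delta_p$ nor the minimax value. For necessity, take $\theta$ at the vertex, so that $b\equiv0$ and $EW=k$.

(a) By Theorem 2.1, for every $c>0$,

$$E\min(W,c)=k-E(W-c)_+>E\min(Y,c).$$

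For $0<r<1$ we have $w^r=r(1-r)\int_0^\infty\min(w,c)\,c^{r-2}dc$. Thus $EW^r$ exceeds $EY^r$, the constant risk of $X$.

(b) The standardized cone is $\{t:\sigma_1t_1\le\dots\le\sigma_kt_k\}$. The constraints $\sigma_{2i-1}t_{2i-1}\le\sigma_{2i}t_{2i}$, $i\le\lfloor k/2\rfloor$, have orthonormal outer normals $v_i$. Since $\delta\in\Omega$,

$$E|\gamma|^2\ge\sum_iE(v_i\cdot X)_+^2=\tfrac12\lfloor k/2\rfloor\ge k/6 .$$

Lemma 2.2 with $s=0$ gives $Eq\ge k/126^2$. Then (2.10) with $g(w)=w$ gives

$$\mathrm{Var}\,W=2k-2Eq\le2k(1-126^{-2}). \tag{2.23}$$

Minimaxity implies $Eh(\lambda W)\le Eh(\lambda Y)$ for all $\lambda>0$. For $0<\varepsilon<1/2$ let $\zeta_\varepsilon$ be a smooth probability density supported in $[1-\varepsilon,1+\varepsilon]$, and put $h_\varepsilon(w)=\int h(sw)\zeta_\varepsilon(s)\,ds$. This function satisfies the same inequalities, is smooth on $(0,\infty)$, and grows at most exponentially.

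Fix $w>0$. There is a constant $M_1$, free of $k$, such that for all $y\ge0$

$$\big|h_\varepsilon(wy)-h_\varepsilon(w)-wh_\varepsilon'(w)(y-1)-\tfrac12w^2h_\varepsilon''(w)(y-1)^2\big|\le\psi(y),$$

where $\psi(y)=M_1|y-1|^3e^{M_1|y-1|}$. The function $\psi$ is convex, and adding a suitable linear function makes it nondecreasing on $[0,\infty)$. As $EW=EY$, Theorem 2.1 gives

$$E\psi(W/k)\le E\psi(Y/k)=O(k^{-3/2}),\qquad k\to\infty .$$

The last estimate follows from the Cauchy–Schwarz inequality, because $E(Y/k-1)^6=O(k^{-3})$ and $Ee^{2M_1Y/k}$ is bounded for large $k$. Consequently

$$0\ge Eh_\varepsilon(wW/k)-Eh_\varepsilon(wY/k)=\frac{w^2h_\varepsilon''(w)}{2k^2}(\mathrm{Var}\,W-2k)+O(k^{-3/2}).$$

By (2.23) this forces $h_\varepsilon''(w)\ge0$. So $\limsup_{\varepsilon\to0}h_\varepsilon$ is convex, and hence continuous, on $(0,\infty)$. It agrees with $h$ at the continuity points of $h$. These are dense and $h$ is monotone, so the two functions agree on $(0,\infty)$. ∎

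We turn to tail probabilities. The solution of the Stein equation is no longer monotone, so the two terms on the right of (2.10) can have opposite signs. The following lemma lets us compare them.

**Lemma 2.3 :** *For every $x$, every orthogonal projection $\Pi$ of rank $j\ge1$ and every $y\ge0$,*

$$\operatorname{tr}(\Pi A)\le(y+2\sqrt j)\,S+je^{-y^2/2}. \tag{2.24}$$

*Proof.* Put $\xi=\Pi(T-\delta)$, $\rho=|\xi|$ and $\ell=\sqrt j+y$. The Hessian of $z\mapsto\log E_xe^{z\cdot T}$ is $V(x+z)\le I$, so $E_xe^{z\cdot\xi}\le e^{|\Pi z|^2/2}$. Averaging over $z\sim N_k(0,sI)$ gives $E_xe^{s\rho^2/2}\le(1-s)^{-j/2}$ for $0\le s<1$. Markov's inequality with $s=1-j/\ell^2$ yields

$$P_x(\rho>\ell)\le(\ell/\sqrt j)^je^{-(\ell^2-j)/2}\le e^{-y^2/2}. \tag{2.25}$$

Apply (2.7) to the field $\Psi=\xi\min(1,\ell/\rho)$. The right side is at most $\ell S$. On the left,

$$\operatorname{div}\Psi\ge j1_{\{\rho\le\ell\}}\ \text{ a.e.},\qquad \Psi\cdot(T-\delta)\le\rho^2,\qquad E_x\Psi\cdot\gamma\le|\gamma|E_x\rho\le\sqrt j\,S .$$

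Hence $j-E_x\rho^2\le(\ell+\sqrt j)S+jP_x(\rho>\ell)$. The left side equals $\operatorname{tr}(\Pi A)$. ∎

**Theorem 2.3 :** *There is an absolute constant $\kappa$ such that, for all $k$, $\Sigma$, $\Omega$ and $\theta\in\Omega$,*

$$P_\theta\{L(\theta,\delta_p)>c\}<P(\chi^2_k>c)\qquad\text{whenever }c\ge\kappa k. \tag{2.26}$$

*If $\Omega$ contains arbitrarily large balls, $\delta_p$ is therefore minimax for $h(L)$ for every nondecreasing $h\ge0$ that is constant on $[0,\kappa k]$. No $\kappa<1$ satisfies (2.26) for all $k$, even in the ordered model.*

*Proof.* Assume $c\ge100k$. We separate two cases according to the distance $d$ from the true mean to the boundary. They involve an absolute constant $K\ge5$, which is chosen in the first case.

*Case 1: $d\ge K\sqrt k$.* Put $\varepsilon=2k\exp\{-(d-3\sqrt k)^2/2\}$ and $m=3e^{4k}$. Lemma 2.3 with $\Pi=I$ and $y=d-3\sqrt k$, together with (2.8), gives $\operatorname{tr}A\le b-|\gamma|+\varepsilon/2$. By (2.9),

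$$W\le|x|^2+\varepsilon-2|\gamma|. \tag{2.27}$$

We have

$$\frac{\varphi(d-4\sqrt k)}{\varepsilon}=\frac{\exp(d\sqrt k-7k/2)}{2k\sqrt{2\pi}},\qquad d\sqrt k\ge\frac d2+\frac{Kk}2 .$$

We can therefore fix $K$ so large that, for all $k$ and all $d\ge K\sqrt k$,

$$\varphi(d-4\sqrt k)-\varepsilon\ge(2d+2)(m+1)\varepsilon. \tag{2.28}$$

In particular $(m+1)\varepsilon\le1$.

Let $\Gamma=\{x:v\cdot x\ge|x|/2\}$. We claim that

$$|\gamma(x)|\ge(m+1)\varepsilon\qquad\text{if }x\in\Gamma,\ |x|^2\ge100k. \tag{2.29}$$

If $|x|\ge2d+2$, then $|\gamma|\ge1$ by (2.8). Suppose $|x|<2d+2$. Since $v\cdot x\ge5\sqrt k$, and $1-\Phi(y)\ge\varphi(y+1)$ for $y\ge0$,

$$D(x)\le\Phi(d-5\sqrt k)\le1-\varphi(d-4\sqrt k).$$

The calculation in (2.25), applied to $Y$, gives $D(0)\ge P(Y\le d^2)\ge1-\varepsilon$. As $\log D$ is concave and $D\le1$,

$$|x||\gamma(x)|\ge\log D(0)-\log D(x)\ge D(0)-D(x)\ge\varphi(d-4\sqrt k)-\varepsilon .$$

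Now (2.28) proves (2.29).

By (2.27), $W>c$ implies $Y>c-\varepsilon$. By (2.27) and (2.29), $W<c$ whenever $X\in\Gamma$ and $c<Y\le c+m\varepsilon$. The event $X\in\Gamma$ is independent of $Y$, and

$$P(X\in\Gamma)\ge P(v\cdot X\ge\sqrt k)\,P(\chi^2_{k-1}\le3k)\ge\tfrac23\varphi(2\sqrt k)\ge e^{-4k}.$$

It follows that

$$P(W>c)-\bar F(c)\le P(c-\varepsilon<Y\le c)-e^{-4k}P(c<Y\le c+m\varepsilon).$$

The interval $[c-\varepsilon,c+m\varepsilon]$ has length at most one and lies in $[k,\infty)$, where $|f'/f|\le1$. So $\max f<3\min f$ on this interval. Since $me^{-4k}=3$, the right side above is negative.

*Case 2: $d<K\sqrt k$.* Below, $C_1$ and $C_2$ are absolute positive constants, and $\omega=e^{-d^2/1024}$. Take $g=\bar F(c)G$ on $[0,c]$ and $g=F(c)H$ on $(c,\infty)$. This function is continuous, and $\mathcal Tg(w)=\bar F(c)-1_{\{w>c\}}$. Lemma 2.1 gives

$$\bar F(c)-P(W>c)=\bar F(c)\,\eta+F(c)\,E\big[\{bH(W)+2qH'(W)\}1_{\{W>c\}}\big], \tag{2.30}$$

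where $\eta=E[\{bG(W)+2qG'(W)\}1_{\{W\le c\}}]$.

We first bound the last term of (2.30). For $w\ge2k$, the inequalities $e^{-s/2}\le(1+s)^{k/2-1}\le e^{sw/4}$ and (2.19) give $H(w)\ge1/(2w)$ and $-H'(w)\le4/w^2$. Thus, on $\{W>c\}$,

$$bH(W)+2qH'(W)\ge\frac{b-16q/W}{2W}.$$

If $d\ge32$, apply Lemma 2.3 with $\Pi$ the projection on $\delta(x)$ and $y=d/16-2$. Since $y^2\ge d^2/512-4$, we get

$$16q/W\le b+16e^2\omega\le b+120\,\omega .$$

For $d<32$ this also holds, because $q\le W$. Hence (2.30) implies

$$(1-60\omega/c)\,P(W>c)\le(1-\eta)\bar F(c),$$

and it suffices to prove that

$$\eta>60\,\omega/c. \tag{2.31}$$

Define $s_0<s_1<s_2<1$ by $1-s_0=2^{-12}$, $1-s_1=e^{-2}(1-s_0)$ and $s_2=(1+s_1)/2$. By (2.12),

$$\beta:=1-\Lambda(s_1)=\int_0^{s_1}\frac{J(s)}{2(1-s)}\,ds .$$

On the other hand, (2.18) gives

$$\eta=\int_0^1\frac{\langle(b+sq)1_{\{W\le c\}}\rangle_s}{2(1-s)}\,ds .$$

For $s\le s_1$, the bound $J(s_2)\le k$ implies

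$$\langle(b+sq)1_{\{W>c\}}\rangle_s\le k(1-s_2)^{-k/2}e^{-(s_2-s_1)c/2}.$$

Therefore

$$\eta\ge\beta-\exp(C_1k-c/C_1). \tag{2.32}$$

It remains to bound $\beta$ from below. The measure $ds/\{2(1-s)\}$ gives mass one to $[s_0,s_1]$, so $J(s)\le\beta$ for some $s$ in that interval. For this $s$,

$$\langle b\rangle_s\le\beta,\qquad\langle q\rangle_s\le2\beta,\qquad\Lambda(s)\ge1-\beta .$$

The measure defining $\langle\cdot\rangle_s$ has density $e^{s(W-|x|^2)/2}$ with respect to $N_k(0,I/(1-s))$. By (2.9) this density is at most $e^{\operatorname{tr}A}$. Outside the half-space $U=\{x:v\cdot x\le d+1\}$ we have $|\gamma|\ge1$. Hence

$$\Phi\big((d+1)\sqrt{1-s}\big)\ge\langle e^{-\operatorname{tr}A}1_U\rangle_s\ge\langle1-\operatorname{tr}A-|\gamma|^2\rangle_s .$$

Since $\sqrt{1-s}\le1/64$, Lemma 2.2 now gives

$$1-\Phi\Big(\frac{d+1}{64}\Big)\le11k\beta+21\Big(\frac{2k\beta}{1-s_1}\Big)^{1/2}.$$

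The left side is at least $\varphi(d/64+2)\ge(2\pi)^{-1/2}e^{-4}\omega^{1/2}$. If $k\beta\le1$, the right side is at most an absolute multiple of $(k\beta)^{1/2}$. So, whether or not $k\beta\le1$,

$$\beta\ge\omega/(C_2k). \tag{2.33}$$

In the present case $\omega\ge e^{-K^2k/1024}$. For a sufficiently large absolute constant $\kappa\ge100$ and all $c\ge\kappa k$, (2.32) and (2.33) therefore give

$$\eta\ge\omega/(2C_2k)>60\,\omega/c .$$

This proves (2.31), and with it (2.26). The minimaxity assertion follows by integrating (2.26) with respect to $dh(c)$. The lower bound on the minimax value in the proof of Theorem 2.1 holds for every nondecreasing $h\ge0$.

Finally, suppose (2.26) held in the ordered model for some $\kappa<1$ and all $k$. Take $\theta=0$. Then $W^*=\max(W,\kappa k)$ is stochastically smaller than $Y^*=\max(Y,\kappa k)$. Under the quantile coupling,

$$E|Y^*-W^*|=EY^*-EW^*\le EY^*-k=E(\kappa k-Y)_+=O(1).$$

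So $(W^*-k)/\sqrt k$ has the same limit law as $(Y^*-k)/\sqrt k$, namely $N(0,2)$. Since $|W^*-k|\le|W-k|$, Fatou's lemma gives $\liminf_k\mathrm{Var}\,W/k\ge2$. This contradicts (2.23). ∎

*Remark* : The constant $\kappa$ produced by the proof is large, so (2.26) is not established here at the customary confidence levels. The best value of $\kappa$ is left open. For every $c>k$, however, (2.22) gives the explicit bound

$$P_\theta\{L(\theta,\delta_p)>c\}<\frac{2cf(c)}{c-k},\qquad\theta\in\Omega. \tag{2.34}$$

## 3. *Applications*

The following examples show what the theorems add to a comparison of mean squared errors.

*Example 1* : Suppose the mean responses to $k$ increasing doses are known to be ordered, and the group averages are independent and normal with known variances. An experimenter who is mainly concerned about large errors may use a higher power of $L$, or an exponential loss. By Theorem 2.1, at every ordered $\theta$,

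$$E\,W^r<\frac{2^r\,\Gamma(k/2+r)}{\Gamma(k/2)}\quad(r>1),\qquad E\,e^{sW/2}<(1-s)^{-k/2}\quad(0<s<1).$$

The right sides are the minimax values. The same estimate $\delta_p$ can thus be reported whichever of these criteria is adopted.

*Example 2* : Let $c$ be the upper $\alpha$ point of $\chi^2_k$. The ellipsoid $\{\theta:L(\theta,\delta_p(X))\le c\}$ has the size and shape of the usual confidence ellipsoid, and its centre always satisfies the restriction. By Theorem 2.3, its coverage exceeds $1-\alpha$ throughout $\Omega$ once $c\ge\kappa k$. For $\alpha=0.05$, (2.34) guarantees coverage above $0.924$ when $k=2$ and above $0.928$ when $k=4$. This guarantee tends to about $0.937$ as $k\to\infty$.

*Example 3* : In a full-rank normal linear model with known error covariance, let $X$ be the generalized least squares estimator of the coefficients. Suppose the coefficients satisfy homogeneous linear inequalities that define a cone $\Omega\ne R^k$ with interior points. Sign constraints, comparisons with a control and umbrella orderings are of this kind. The components of $X$ may be correlated. By Theorems 2.1 and 2.2, the Pitman estimator is minimax for every nondecreasing convex function of (2.1). For the $a$th power of the Mahalanobis distance, $a>0$, it is minimax exactly when $a\ge2$.

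## REFERENCES

[1] Anderson, T.W., 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

[2] Blumenthal, S. and Cohen, A., 1968. Estimation of two ordered translation parameters. *Ann. Math. Statist.* **39**, 517–530.

[3] Brascamp, H.J. and Lieb, E.H., 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–389.

[4] Diaconis, P. and Zabell, S., 1991. Closed form summation for classical distributions: variations on a theme of de Moivre. *Statist. Sci.* **6**, 284–302.

[5] Eden, R. and Viens, F., 2010. General upper and lower tail estimates using Malliavin calculus and Stein's equations. arXiv:1007.0514.

[6] Farrell, R.H., 1964. Estimators of a location parameter in the absolutely continuous case. *Ann. Math. Statist.* **35**, 949–998.

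[7] Fourdrinier, D., Marchand, É., Righi, A. and Strawderman, W.E., 2011. On improved predictive density estimation with parametric constraints. *Electron. J. Statist.* **5**, 172–191.

[8] Hartigan, J.A., 2004. Uniform priors on convex sets improve risk. *Statist. Probab. Lett.* **67**, 285–288.

[9] Hwang, J.T., 1985. Universal domination and stochastic domination: estimation simultaneously under a broad class of loss functions. *Ann. Statist.* **13**, 295–314.

[10] Hwang, J.T. and Casella, G., 1982. Minimax confidence sets for the mean of a multivariate normal distribution. *Ann. Statist.* **10**, 868–881.

[11] Kumar, S. and Sharma, D., 1989. On the Pitman estimator of ordered normal means. *Commun. Statist. - Theor. Meth.* **18(11)**, 4163–4175.

[12] Kumar, S. and Sharma, D., 1993. Minimaxity of the Pitman estimator of ordered normal means when the variances are unequal. *Jour. Ind. Soc. Ag. Statistics* **45(2)**, 230–234.

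[13] Marchand, É. and Strawderman, W.E., 2005. Improving on the minimum risk equivariant estimator for a location parameter which is constrained to an interval or a half-interval. *Ann. Inst. Statist. Math.* **57**, 129–143.

[14] Marchand, É. and Strawderman, W.E., 2012. A unified minimax result for restricted parameter spaces. *Bernoulli* **18**, 635–643.

[15] Stein, C.M., 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

[16] Tsukuma, H. and Kubokawa, T., 2008. Stein's phenomenon in estimation of means restricted to a polyhedral convex cone. *J. Multivariate Anal.* **99**, 141–164.
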